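\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\bF}{{\mathbb F}}
\newcommand{\be}{{\mathbf e}}
\newcommand{\bff}{{\mathbf f}}
\newcommand{\bg}{{\mathbf g}}
\newcommand{\bq}{{\mathbf q}}
\newcommand{\bt}{{\mathbf t}}
\newcommand{\bx}{{\mathbf x}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\Clin}{C_{\mathrm{lin}}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\spn}{span}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\begin{document}

\title{Network Coding for Four Unicasts:\\ An Exact Criterion for Rate One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study four unicast sessions in a directed acyclic network with unit-capacity links, in which each source is connected to its destination. We show that all four sessions can achieve rate $1/2$ if and only if the network avoids three explicit configurations, consisting of one, two and three links. The converse holds for arbitrary codes and requires a non-Shannon information inequality. When the configurations are absent, a linear code achieves exactly $1/2$, in two channel uses if the field is large. When one is present, the symmetric linear capacity is $1/4$, $1/3$, $2/5$ or $3/7$. In the first three cases this is also the Shannon capacity; in the last, the Shannon capacity is at most $6/13$.
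\end{abstract}

\begin{IEEEkeywords}
multiple unicasts, linear network coding, interference alignment, non-Shannon inequalities.
\end{IEEEkeywords}

\section{Introduction}
Unicast sessions that share a network interfere with one another, and it is a basic problem to decide which rates they can sustain together. For a single multicast session the answer is given by mincuts \cite{ACLY}. For multiple unicasts, linear codes can be suboptimal and Shannon-type inequalities can fail to give the capacity, even with two sessions if their rates are large \cite{DFZ05,DFZ07,KATW}. Exact criteria are therefore sought for a few sessions at small rates. The standard example is that two connected sessions in an acyclic network with unit-capacity links achieve the rates $(1,1)$ unless a single link prevents it \cite{WS,SD}.

Das, Vishwanath, Jafar and Markopoulou \cite{DVJM} brought the interference alignment scheme of \cite{CJ} to this problem. They showed that three sessions of mincut $1$ can each approach rate $1/2$ when the transfer functions satisfy certain algebraic assumptions, and they left more than three sessions to future work. Meng \emph{et al.} \cite{MRMJ,MDRJMV} replaced these assumptions by finitely many conditions, which are necessary and sufficient for precoding-based alignment with three sessions. Ramakrishnan \emph{et al.} \cite{RDMMJV} compared alignment with other schemes and considered coding inside the network as well as at its edge. Related work treats three sessions of unit rate with larger mincuts \cite{HR} and alignment for groupcast sessions \cite{DBV}. We know of no earlier necessary and sufficient condition for rate $1/2$ with four sessions.

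In this paper we give such a condition, valid for all codes and testable in polynomial time (Theorem \ref{thm:main}). There are exactly three obstructions. The first is a single link that violates the generalized network sharing (GNS) bound of \cite{KATW}. The second is a pair of links that limits the rate to $2/5$. The third is a triple of links on which a code of rate $1/2$ would realize the V\'amos matroid. The use of this matroid and of the Zhang--Yeung inequality \cite{ZY} to bound network capacity is due to Dougherty, Freiling and Zeger \cite{DFZ07}. Our main contribution is that these three configurations form a complete list. The three-session setting of \cite{DVJM} is the special case in which the fourth session is isolated.

The result has three limitations. Our codes use designed operations at interior nodes, whereas precoding-based alignment needs only random ones. We do not determine capacities above $1/2$. Finally, when the third obstruction is the only one present, we determine the linear capacity but only bound the nonlinear capacity.

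Section \ref{sec:model} sets up the model. Section \ref{sec:four} states and proves the theorem. Section \ref{sec:disc} gives examples and explains why a non-Shannon inequality is needed, and Section \ref{sec:conc} concludes.

\section{System Model}\label{sec:model}
We begin with notation. Let $\Omega=\{1,2,3,4\}$. For a field $\bF$, let $\be_j$ be the $j$th unit vector of $\bF^4$ and let $H_j=\{\bg\in\bF^4:g_j=0\}$. The \emph{zero set} of a vector is the complement of its support. A \emph{plane} is a two-dimensional subspace. A \emph{generic} choice is one from a suitable nonempty Zariski-open set.

The network is a directed acyclic graph, with parallel links allowed. Each link carries one symbol of the prime field $\bF_p$ per channel use, without error or delay. For $i\in\Omega$, source $S_i$ has a message $W_i$ for destination $D_i$. The messages are independent and uniform. \emph{We assume throughout that there is a path from $S_i$ to $D_i$ for every $i$.} The \emph{symmetric capacity} $C$ is the supremum of the common rates achievable by arbitrary block codes with vanishing error probability. The \emph{linear capacity} $\Clin$ is the supremum for vector linear codes with exact decoding.

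We work with the line graph $N$ of the network. Its vertices are the four sources, the four destinations and one \emph{relay} for each link. The parents of a relay are the links entering its tail and the sources located there; the parents of a destination are defined likewise. Sources have no parents and destinations have no children. Each relay $v$ sends the same output $Y_v$ to all its children, and we say that it \emph{feeds} them. All definitions below apply to any acyclic graph of sources, relays and destinations.

In an \emph{$(r,c)$-code} over $\bF$, each message lies in $\bF^r$, each $Y_v\in\bF^c$ is a linear function of the outputs of the parents of $v$, and $D_i$ recovers $W_i$ linearly. Its rate is $r/c$. We construct all codes over an arbitrary \emph{infinite} field, which suffices for two reasons. A code over the algebraic closure of $\bF_p$ is defined over some $\bF_{p^m}$, and so gives an $(mr,mc)$-code over $\bF_p$. A code over $\mathbb Q$ gives an $(r,c)$-code over $\bF_p$ for all large $p$.

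We use two operations on networks. The \emph{reverse} of $N$ is obtained by reversing all arcs and exchanging $S_i$ with $D_i$. Transposing the coding matrices transposes the end-to-end transfer matrix, so $N$ has an $(r,c)$-code if and only if its reverse does \cite{Riis}. To \emph{bypass} a relay $v$ is to delete it and join each of its parents to each of its children; the result is denoted $N/v$. Bypassing does not change whether two remaining vertices are joined by a path avoiding given remaining relays.

For a relay $v$, let $\Gamma_v$ be the digraph on $\Omega$ with an arc $j\to i$ whenever some path from $S_j$ to $D_i$ avoids $v$. Loops are allowed and count as cycles. This is the side-information graph of index coding \cite{BBJK}. For $A\subseteq\Omega$, the \emph{closure} $\cl_v(A)$ is obtained from $A$ by repeatedly adding a session all of whose in-neighbors are already present. We call $A$ \emph{$v$-closed} if $\cl_v(A)=A$. Note that $\cl_v(A)=\Omega$ if and only if $\Gamma_v-A$ is acyclic. In any code, $Y_v$ and the messages in $A$ suffice to decode the messages in $\cl_v(A)$.

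\section{Four Unicast Sessions with Mincut of at Least 1 Each}\label{sec:four}
A pair of relays $(u,v)$ is a \emph{tandem} if, for some numbering of the sessions,
\begin{itemize}
\item[(T1)] every path from $S_2$, $S_3$ or $S_4$ to $v$ contains $u$;
\item[(T2)] $1\in\cl_v(2)$;
\item[(T3)] $\cl_v(1,3)=\Omega$;
\item[(T4)] $\cl_u(1,2)=\Omega$.
\end{itemize}
The tandem is \emph{short} if, in addition, $S_1$ is a parent of $v$.

Let $\cV$ be the network with three relays and the following parents:
\[
\begin{array}{ll}
v_1\leftarrow S_2,S_3,S_4,\qquad & D_1\leftarrow v_3,S_3,\\
v_2\leftarrow v_1,S_1, & D_2\leftarrow v_3,S_1,\\
v_3\leftarrow v_2,S_4, & D_3\leftarrow v_2,S_2,\\
 & D_4\leftarrow v_1,v_3.
\end{array}
\]
Three relays form a \emph{V\'amos triple} if bypassing all other relays gives $\cV$, for some numbering of the sessions. Our conditions are the following:
\begin{itemize}
\item[(A1)] $\cl_v(k)\neq\Omega$ for every relay $v$ and session $k$.
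\item[(A2)] There is no tandem.
\item[(A3)] There is no V\'amos triple.
\end{itemize}
Condition (A1) says that no single link is a GNS cut for three of the sessions. Each condition involves only reachability after deleting at most three links, so it can be tested in polynomial time.

\begin{thm}\label{thm:main}
Consider four unicast sessions in a directed acyclic network with unit-capacity links, each with mincut at least $1$. Then $C\ge1/2$ if and only if (A1)--(A3) hold. In that case a linear code of finite block length over $\bF_p$ achieves rate exactly $1/2$, and two channel uses suffice if $p$ is large. Otherwise:
\begin{itemize}
\item[(a)] If $\cl_v(\emptyset)=\Omega$ for some $v$, then $C=\Clin=1/4$.
\item[(b)] If (A1) fails and (a) does not apply, then $C=\Clin=1/3$.
\item[(c)] If (A1) holds and (A2) fails, then $C=\Clin=2/5$.
\item[(d)] If only (A3) fails, then $\Clin=3/7\le C\le 6/13$.
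\end{itemize}
\end{thm}

We first prove the upper bounds. We then reduce an arbitrary network to one of three forms and construct a code for each form.

\subsection{Upper Bounds}
We use two known inequalities. If $Y_1,Y_2,Y_3,Z$ are linear functions of a uniform vector, Ingleton's inequality \cite{Ing} states that
\begin{equation}\label{eq:ing}
I(Y_2;Z)\le I(Y_2;Z|Y_1)+I(Y_2;Z|Y_3)+I(Y_1;Y_3).
\end{equation}
The Zhang--Yeung inequality \cite{ZY} states that (\ref{eq:ing}) holds for arbitrary discrete random variables after adding
\begin{equation}\label{eq:zy}
I(Y_2;Z|Y_1)+I(Y_1;Y_2|Z)+I(Y_1;Z|Y_2)
\end{equation}
to its right side.

\begin{lem}\label{lem:upper}
If $\cl_v(A)=\Omega$, then $(4-|A|)C\le1$. If there is a tandem, then $C\le2/5$. If there is a V\'amos triple, then $\Clin\le3/7$ and $C\le6/13$.
\end{lem}
\begin{IEEEproof}
Take a sequence of codes with common rate tending to $R$ and vanishing error. Divide all joint entropies by the block length and pass to a convergent subsequence. The limit $h$ satisfies $h(W_i)=R$ and $h(Y_v)\le1$, and by Fano's inequality the decoding relations hold exactly for $h$. Mutual informations below refer to $h$.

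The first claim is the GNS bound: given the messages in $A$, the output $Y_v$ determines the other $4-|A|$.

For a tandem, (T3) gives $h(Y_v|W_1)\ge2R$, (T2) gives $h(Y_v|W_1,W_2)\le1-R$, and (T4) gives $h(Y_u|W_1,W_2)\ge2R$. By (T1), $Y_v$ is a function of $(Y_u,W_1)$. Hence
\[
3R-1\le I(Y_v;W_2|W_1)\le I(Y_u;W_2|W_1)\le1-2R,
\]
and $R\le2/5$.

For a V\'amos triple, let $Y_1,Y_2,Y_3$ be the outputs of its relays, and put $Z=(W_2,W_3)$ and $\epsilon=1-2R$. Decoding at $D_3$, and at $D_1$ followed by $D_2$, gives
\begin{equation}\label{eq:hz}
h(Z|Y_2)\le R,\qquad h(Z|Y_3)\le R.
\end{equation}
In particular $I(Y_2;Z)\ge R$. We bound the other five terms.

\emph{1) $I(Y_2;Z|Y_1)=0$.} We have $h(Y_2|Y_1)\le R$. Also $(Y_2,Z,W_4)$ determines $Y_3$ and then $W_1$, so $h(Y_2|Y_1,Z)\ge h(Y_2|Z,W_4)\ge R$.

\emph{2) $I(Y_2;Z|Y_3)\le\epsilon$.} Since $(Y_2,Z,W_4)$ determines all messages,
\[
h(Z|Y_2,Y_3)\ge h(Z|Y_2,W_4)\ge3R-1=R-\epsilon.
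\]
Now use (\ref{eq:hz}).

\emph{3) $I(Y_1;Y_3)\le2\epsilon$.} The triple $(Y_1,W_1,W_4)$ determines $Y_2,Y_3,W_2,W_3$ in turn. As $W_1$ is independent of $(Y_1,Z,W_4)$, already $(Y_1,W_4)$ determines $Z$. Thus $(Y_1,Y_3)$ determines $W_4,Z,W_1$ in turn, and $h(Y_1,Y_3)=4R$.

\emph{4) $I(Y_1;Y_2|Z)\le\epsilon$.} We have $h(Y_2|Z)\le1-R$, and $h(Y_2|Y_1,Z)\ge R$ as in 1).

\emph{5) $I(Y_1;Z|Y_2)\le2\epsilon$.} Since $(Y_3,W_3)$ determines $W_1$ and $W_2$, we have $h(Y_3|Z,W_1)\le\epsilon$. Decoding at $D_4$ then forces $h(Y_1|Z)\ge R-\epsilon$. By 1),
\[
h(Z|Y_1,Y_2)=h(Z|Y_1)\ge 2R+(R-\epsilon)-1=R-2\epsilon.
\]
Now use (\ref{eq:hz}).

For linear codes, (\ref{eq:ing}) gives $R\le3\epsilon$, that is, $R\le3/7$. For arbitrary codes, adding (\ref{eq:zy}) gives $R\le6\epsilon$, that is, $R\le6/13$.
\end{IEEEproof}

\subsection{Reducing the Network}
We next bypass relays whose capacity is not a real constraint. Simplifications in this spirit include region decomposition \cite{SCFY} and destination reduction \cite{ZCM}.

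Identify the output of each vertex with a space of linear forms in the messages. Working in topological order, we may enlarge a code so that every relay carries either dimension $c$ or everything it receives.

Given a code for $N/v$, let $P$ be the sum of the spaces of the parents of $v$. For each child $y$ of $v$, let $A_y$ be the sum of the spaces of its other parents in $N$. Suppose that
\begin{equation}\label{eq:lift}
\dim(A_y+P)-\dim A_y\le c\quad\text{for every child }y.
\end{equation}
If $v$ sends $c$ generic elements of $P$, then every child receives all of $A_y+P$. So the code \emph{lifts} to $N$.

Our first use of (\ref{eq:lift}) is an auxiliary fact about subsets of the sessions. For $m=2$ it is the theorem of \cite{WS,SD}, and for one relay it is the cycle code of index coding \cite{BBJK}.

\begin{lem}\label{lem:cycle}
Let $X$ be a set of $m\ge2$ sessions such that every $\Gamma_v$ has a cycle inside $X$. Then the sessions in $X$, taken alone, have a $(1,m-1)$-code.
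\end{lem}
\begin{IEEEproof}
Delete the other sources and destinations and induct on the number of relays. With no relays, each $S_i$ feeds $D_i$. A code lifts from $N/v$ if $v$ has a single parent or is reached by fewer than $m$ sources. By reversal, it also lifts if $v$ reaches fewer than $m$ destinations.

If no relay is of these kinds, we may assume that all relays carry nonzero spaces. Then (\ref{eq:lift}) holds unless $v$ is the only parent of some child, which must be a destination. So we may assume that every relay is the only parent of a destination. The last relay feeds all destinations, so it is the only relay.

Let it send $m-1$ independent forms vanishing on the indicator vector $\bff$ of a cycle. Then $D_i$ knows the message vector up to a multiple of $\bff$. Either $f_i=0$, or the source preceding $i$ on the cycle feeds $D_i$ and removes the ambiguity.
\end{IEEEproof}

A child $y$ of a relay $v$ is \emph{tight} if $v$ is its only parent, or if its parents are exactly $v$ and a source $S_k$ such that
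\begin{itemize}
\item[(i)] all three sources other than $S_k$ reach $v$, and
\item[(ii)] the parents of $v$ do not consist of $S_k$ and one relay.
\end{itemize}
A \emph{tight parent} is a tight child in the reverse network.

\begin{lem}\label{lem:reduce}
Let $c\ge2r$. If $N/v$ has an $(r,c)$-code, then so does $N$, in each of the following situations:
\begin{itemize}
\item[(R1)] $v$ has a single parent, or at most two sources reach $v$.
\item[(R2)] (R1) applies to no relay, and $v$ has no tight child.
\item[(R3)] $v$ has exactly the parents $u,S_j$ and exactly the children $z,D_i$, and $u$ feeds $z$.
\end{itemize}
\end{lem}
\begin{IEEEproof}
Under (R1), $\dim P\le c$.

Under (R2), we may assume that every relay carries dimension at least $2r$. If a child $y$ has another relay parent or two source parents, then $\dim A_y\ge2r$ and (\ref{eq:lift}) holds for $y$. Otherwise its only other parent is a source $S_k$, and (i) or (ii) fails. Accordingly $\dim(A_y+P)$ is at most $3r$ or at most $c+r$, and (\ref{eq:lift}) holds again.

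Under (R3), let $v$ send $W_j$ together with the at most $r$ forms from $P$ that $D_i$ uses in decoding. Then $z$ still receives all of $P$.
\end{IEEEproof}

Call a network \emph{reduced} if none of (R1)--(R3) applies to it or to its reverse.

Relays $v_1,\dots,v_n$ form a \emph{chain} if the following hold. Each $v_{m+1}$ has exactly two parents, $v_m$ and a source $S_{a_m}$. Consecutive $a_m$ are distinct. The parents of $v_1$ are the four sources, or all sources except $S_{a_1}$; in the latter case $v_1$ \emph{misses} $S_{a_1}$.

\begin{lem}\label{lem:structure}
Let $N$ be reduced, with $n$ relays and with no arc $S_i\to D_i$. Then $N$ or its reverse has one of the following forms.
\begin{itemize}
\item[I.] The relays form a chain $v_1,\dots,v_n$. Either $v_n$ feeds all four destinations, or $n=2$ and $v_1$ misses a source.
\item[II.] There are distinct relays $y,z$ and sessions $l,d$ such that the parents of $y$ are the sources other than $S_l$, the children of $z$ are the destinations other than $D_d$, the children of $S_l$ lie in $\{z,D_d\}$, and the parents of $D_d$ lie in $\{y,S_l\}$.
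\item[III.] We have $n\ge3$. The relays $v_1,\dots,v_{n-1}$ form a chain in which $v_1$ misses some $S_l$, and $v_n,\dots,v_2$ form a chain of the reverse in which $v_n$ misses some $D_d$.
\end{itemize}
\end{lem}
\begin{IEEEproof}
Every relay has a tight child, and no vertex is a tight child of two relays. A relay that is a tight child has exactly one relay parent and one source parent, since (R1) does not apply. Consequently, if passing repeatedly to a tight child leads from every relay of some set to one fixed relay, within that set, then the set forms a single path. Conditions (i) and (ii) make this path a chain when it starts at a relay with only source parents.

Let $y$ and $z$ be the first and last relays in a topological order. If $y=z$, connectivity forces this relay to be joined to all sources and destinations, which is form I. So let $y\ne z$. The relay $z$ feeds at least three destinations. If it feeds all four, no destination is a tight child of another relay. All relays then lead to $z$, and we have form I. The same applies to $y$ in the reverse. We may therefore assume that $y$ is not fed by $S_l$ and that $z$ does not feed $D_d$.

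By (i) in the reverse, a tight parent of $z$ has all its children in $\{z,D_d\}$. There are two possibilities.

$(\alpha)$ It is a source. It does not feed $y$, so it is $S_l$.

$(\beta)$ It is a relay $w$, whose children are then exactly $z$ and $D_d$. Neither $z$ nor a destination can be a tight child of a relay other than $w$ and $z$. Hence the relays other than $z$ form a chain ending at $w$.

The same alternative holds in the reverse. If $(\alpha)$ holds on both sides, we have form II. If $(\beta)$ holds on both sides, we have form III when $n\ge3$ and form I when $n=2$.

In the remaining case we may assume $(\alpha)$ for $N$ and $(\beta)$ for the reverse. Then some relay $y'$ has exactly the parents $y$ and $S_l$, and every relay other than $y$ and $y'$ descends from $y'$. By $(\alpha)$, $y'=z$. So $n=2$ and we have form I.
\end{IEEEproof}

\subsection{Codes of Rates $2/5$ and $3/7$}
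\begin{lem}\label{lem:tandem}
Assume (A1). If $N$ has a tandem, so does its reverse. If $N$ has a short tandem, it has a $(2,5)$-code.
\end{lem}
\begin{IEEEproof}
Let $(u,v)$ be a tandem. By (A1), (T2) and (T4), $u\ne v$. By (T1), every arc of $\Gamma_u$ leaving $2$, $3$ or $4$ is an arc of $\Gamma_v$. Together with (T3) and (T4), this shows that $\Gamma_u$ has no loop at $2$, $3$ or $4$. So $S_2,S_3,S_4$ all reach $u$. Moreover $u$ precedes $v$, since $S_2$ reaches $v$ by (T3). Therefore:
\begin{itemize}
\item[$(*)$] a path from $u$ to $D_i$ avoiding $v$ gives the arcs $2\to i$, $3\to i$ and $4\to i$ in $\Gamma_v$.
\end{itemize}

Let $M=\Omega\setminus\cl_v(2)$, a nonempty subset of $\{3,4\}$. In $\Gamma_v$, every member of $M$ has an in-neighbor in $M$, and every arc leaving $M$ ends at $2$. There is no loop at $4$, so $3\in M$ and there is no arc $3\to1$.

We claim that $\Gamma_v$ has a loop at $3$. Otherwise it contains $3\to4$ and $4\to3$. By $(*)$, the corresponding paths avoid $u$, which contradicts (T4).

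We now check that $(v,u)$ is a tandem of the reverse, with sessions $1$ and $3$ exchanged. By $(*)$, every path from $u$ to $D_1$, $D_2$ or $D_4$ contains $v$; this is (T1). The graph $\Gamma_u$ is acyclic on $\{2,4\}$ because $\Gamma_v$ is; this is (T3). The graph $\Gamma_v$ is acyclic on $\{1,4\}$, because it has no loop at $4$ and $1\in\cl_v(2)$; this is (T4).

For (T2), note that the out-neighbors of $3$ in $\Gamma_u$ lie in $\{2,4\}$. If $4$ is one of them, then $4\in M$, so there is no arc $4\to1$, and the original (T4) excludes $4\to3$ and $4\to4$ from $\Gamma_u$. The only possible out-neighbor of $4$ is then $2$. In either case $3$ lies in the reverse closure of $\{2\}$.

Finally, suppose the tandem is short. Take a path for session $1$ that starts with the arc $S_1\to v$, and a path for session $3$ that avoids $v$. They are disjoint, since a common relay would give the arc $3\to1$ in $\Gamma_v$. Route one symbol along each. Add the $(1,2)$-codes of Lemma \ref{lem:cycle} for $\{1,2,4\}$ and $\{2,3,4\}$. Each session sends two symbols and each relay carries at most five.
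\end{IEEEproof}

\begin{lem}\label{lem:vamos}
The network $\cV$ has a $(3,7)$-code.
\end{lem}
\begin{IEEEproof}
Let $\sigma=(W_1+W_3,W_2+W_3)$. Together with any one of $W_1,W_2,W_3$, it determines the other two. Hence each row below delivers one symbol to every destination:
\[
\begin{array}{c|c|c}
v_1&v_2&v_3\\ \hline
W_2,W_3,W_4&\sigma&\sigma\\
W_2+W_4,W_3&W_1,W_2+W_4,W_3&\sigma\\
W_2,W_3&\sigma&\sigma,W_4
\end{array}
\]
The three rows together use seven symbols on each relay.
\end{IEEEproof}

\subsection{Alignment Lemmas}
Assume (A1) until the final proof of Theorem \ref{thm:main}. We describe a $(1,2)$-code by kernels. The kernel $K_v\subseteq\bF^4$ consists of the message vectors on which the output of $v$ vanishes; the kernel of $S_j$ is $H_j$. A relay may use any plane that contains the intersection of the kernels of its parents. The destination $D_i$ decodes if and only if the corresponding intersection lies in $H_i$.

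A vector is \emph{$v$-admissible} if its zero set is $v$-closed. Equivalently, every session in its support has an in-neighbor in $\Gamma_v$ that is also in its support. A plane is \emph{$v$-valid} if all its vectors are $v$-admissible.

\begin{lem}\label{lem:decode}
Let $\bg$ lie in the kernel of every parent of $D_i$. Suppose that $\bg$ is $v$-admissible, and that $v$ lies on every path from a source in the support of $\bg$ to a relay parent of $D_i$. Then $g_i=0$.
\end{lem}
\begin{IEEEproof}
Otherwise there is a path avoiding $v$ from some $S_j$ with $g_j\ne0$ to $D_i$. The vertex before $D_i$ can be neither $S_j$ nor a relay.
\end{IEEEproof}

For a single relay, the existence of a valid plane is a case of Ong's result on index codes that save two transmissions \cite{Ong}. We need control of the zero sets as well.

\begin{lem}\label{lem:planes}
(a) Two nonzero $v$-admissible vectors with disjoint supports span a $v$-valid plane. Hence, if $A\ne\Omega$ is $v$-closed and $\cl_v(\Omega\setminus A)\ne\Omega$, every vector with zero set $A$ lies in a $v$-valid plane. The last condition is automatic when $|A|=3$.

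(b) Let $\Lambda$ be $v$-closed, with $\cl_v(\Lambda\cup\{k\})\ne\Omega$ for all $k$. Then there is a $v$-valid plane whose nonzero vectors have as zero sets exactly $\Lambda$ and the maximal sets of the form $\cl_v(\Lambda\cup\{k\})$.
\end{lem}
\begin{IEEEproof}
Part (a) follows from (A1) and the fact that an intersection of closed sets is closed.

For (b), suppose that the closures for $k$ and $k'$ share an element outside $\Lambda$. Let $j$ be the first such element to appear when the first closure is generated. If $j\notin\{k,k'\}$, its in-neighbors lie in both closures and appear earlier, so they lie in $\Lambda$. This contradicts the closedness of $\Lambda$. Thus $j\in\{k,k'\}$ and the two closures are nested.

The maximal closures therefore partition $\Omega\setminus\Lambda$ into at least two classes. Give the classes distinct scalars $\lambda_s$. Take the vectors that vanish on $\Lambda$ and equal $\alpha+\beta\lambda_s$ on class $s$, for $\alpha,\beta\in\bF$.
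\end{IEEEproof}

The next lemma shows that a tandem is the only obstacle to aligning two consecutive relays.

\begin{lem}\label{lem:junction}
Let $v$ have exactly two parents, a relay $u$ and a source $S_j$. Then either $(u,v)$ is a short tandem, or some $v$-valid plane contains a nonzero $u$-admissible vector of $H_j$.
\end{lem}
\begin{IEEEproof}
A path from a source other than $S_j$ that avoids $u$ also avoids $v$. So every $u$-closed set containing $j$ is $v$-closed. Put $A=\cl_u(j)\ne\Omega$. If $\cl_v(\Omega\setminus A)\ne\Omega$, apply Lemma \ref{lem:planes}(a). Otherwise $|A|\le2$ and $\Gamma_v$ is acyclic on $A$.

In this situation $A=\cl_v(j)$. This is clear if $A=\{j\}$, so let $A=\{j,i\}$. Then $i$ has no in-neighbor other than $j$ in $\Gamma_u$, and in particular $S_i$ reaches $u$. As $\Gamma_v$ has no loop at $i$, all paths from $u$ to $D_i$ contain $v$. Hence $i$ has no in-neighbor other than $j$ in $\Gamma_v$ either, as required.

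If $\cl_v(j,m)\ne\Omega$ for all $m$, apply Lemma \ref{lem:planes}(b) with $\Lambda=A$. Otherwise fix $m$ with $\cl_v(j,m)=\Omega$. Choose $k$ such that $\cl_v(k)$ contains $j$ and is maximal, and put $B=\cl_u(j,k)\supseteq\cl_v(k)\supseteq A$. If $B=\cl_v(k)$, apply Lemma \ref{lem:planes}(b) with $\Lambda=\cl_v(\emptyset)$. If $|B|=3$, apply Lemma \ref{lem:planes}(a).

In the remaining case $k\notin A$, since otherwise $B=A=\cl_v(k)$. So $|\cl_v(k)|\ge2$, which forces $B=\Omega$. By (A1), $m\notin\{j,k\}$. Numbering $j,k,m$ as $1,2,3$ gives a short tandem.
\end{IEEEproof}

Along a chain we use the following construction. Let $\bx_0=\be_{a_1}$ if $v_1$ misses $S_{a_1}$, and let $\bx_0$ be generic otherwise. Choose nonzero $\bx_m\in H_{a_m}$ and put
\begin{equation}\label{eq:chain}
K_{v_m}=\spn(\bx_{m-1},\bx_m).
\end{equation}
We have $\bx_{m-1}\notin H_{a_m}$ when $m=1$, and also whenever $\bx_{m-1}$ is generic in $H_{a_{m-1}}$. In these cases $K_{v_m}\cap H_{a_m}=\spn(\bx_m)$, so $v_{m+1}$ may use any plane containing $\bx_m$.

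Call a relay $y$ \emph{clear of} a plane $K$ if $K_y\cap K$ is zero, or equals $\spn(\be_l)$ for a source $S_l$ that does not reach $y$. When Lemma \ref{lem:decode} is applied to a vector of $K$, parents that are clear of $K$ can be ignored.

\begin{lem}\label{lem:clear}
Fix a plane $K$. If $\bx_1,\dots,\bx_s$ are generic in $H_{a_1},\dots,H_{a_s}$, then $v_1,\dots,v_s$ are clear of $K$.
\end{lem}
\begin{IEEEproof}
The space $K+\spn(\bx_{m-1})$ has dimension at most $3$ and is not $H_{a_m}$. It therefore does not contain a generic $\bx_m$, and $K_{v_m}\cap K\subseteq\spn(\bx_{m-1})$. Finally, $\bx_{m-1}\notin K$ unless $m=1$ and $\bx_0=\be_{a_1}$.
\end{IEEEproof}

\begin{thm}\label{thm:reduced}
Let $N$ be reduced and satisfy (A1). Suppose that neither $N$ nor its reverse has a short tandem. Then $N$ has a $(1,2)$-code, or $N=\cV$ up to the numbering of the sessions.
\end{thm}

If some $S_i$ feeds $D_i$, the theorem follows from Lemma \ref{lem:cycle} for the other three sessions. Otherwise Lemma \ref{lem:structure} applies. The statement is invariant under reversal, because reversing $\cV$ only exchanges sessions $1$ and $3$. It remains to treat the three forms.

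\subsection*{\textbf{Case I:} The relays form one chain}
If $n=1$, take a $v_1$-valid plane from Lemma \ref{lem:planes}(b) and apply Lemma \ref{lem:decode}.

Let $n\ge2$, and put $u=v_{n-1}$ and $z=v_n$. Lemma \ref{lem:junction} gives a $z$-valid plane $K_z$ containing a nonzero $u$-admissible vector $\bx\in H_{a_{n-1}}$. Use (\ref{eq:chain}) for $m\le n-1$, with $\bx_{n-1}=\bx$ and with $\bx_1,\dots,\bx_{n-2}$ generic. Then $v_1,\dots,v_{n-2}$ are clear of $K_z$.

We have $\bx_{n-2}\notin K_z$. This holds by genericity, except when $n=2$ and $\bx_0=\be_{a_1}$. In that case every path of session $a_1$ contains $z$, so $\be_{a_1}$ is not $z$-admissible. It follows that $K_u\cap K_z=\spn(\bx)$.

Let $D_i$ be a child of $z$, and let $\bg$ lie in the kernels of all its parents. If $\bg\in\spn(\bx)$, every path from its support to $z$ contains $u$, and Lemma \ref{lem:decode} applies with $u$. Otherwise $u$ is not a parent of $D_i$, and the lemma applies with $z$. So $D_i$ decodes.

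If $D_i$ is not a child of $z$, then $n=2$ and its only relay parent is $v_1$. The kernel $\spn(\be_{a_1},\bx)$ of $v_1$ is $v_1$-valid by Lemma \ref{lem:planes}(a). So $D_i$ decodes in this case too.

\subsection*{\textbf{Case II:} Two sessions can be routed separately}
As $S_l$ does not feed $D_l$, session $l$ has the path $S_l\to z\to D_l$. Hence $l\ne d$. Likewise session $d$ has the path $S_d\to y\to D_d$. Let $X=\Omega\setminus\{l,d\}$.

By (A1), $\Gamma_z-d$ has a cycle. Since $l$ has no out-neighbor other than $d$ in $\Gamma_z$, the cycle lies in $X$. By reversal, $\Gamma_y$ also has a cycle in $X$.

Bypass all relays other than $y$ and $z$, and take the $(1,1)$-code for $X$ given by Lemma \ref{lem:cycle}. In $N$, the bypassed relays can forward everything they receive about these two messages. The relays $y$ and $z$ each have one symbol to spare, which we use to route $W_d$ and $W_l$.

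\subsection*{\textbf{Case III:} Both end relays miss a terminal}
Put $u=v_{n-2}$, $w=v_{n-1}$, $z=v_n$ and $a=a_{n-2}$. For $2\le m\le n-1$, the children of $v_m$ are $v_{m+1}$ and one destination $D_{b_m}$. Consecutive $b_m$ are distinct, $a_1=l$ and $b_{n-1}=d$. The only possible arc between nonconsecutive relays is $v_1\to z$. Let $J$ index the sources that feed $z$, and let $O$ index the destinations fed by $v_1$.

\emph{Step 1: The arc $v_1\to z$ is present.}
Since (R3) does not apply to $v_2$, we have $n\ge4$. Let $\bff$ be the indicator vector of a cycle of $\Gamma_z-d$. There is a loop at $d$, so $K_z=\spn(\be_d,\bff)$ is $z$-valid.

Choose $\bx_{n-2}$ generic in $H_a\cap H_d$. Let $K_w$ be spanned by $\bx_{n-2}$ and a generic vector of $H_d$. Then $D_d$ decodes, and $\be_l\notin K_w$. Use (\ref{eq:chain}) for $m\le n-2$, with generic $\bx_1,\dots,\bx_{n-3}$. The relays $v_1,\dots,v_{n-3}$ are clear of both $K_w$ and $K_z$. In particular $K_{v_1}\cap K_w=0$, so $z$ may use $K_z$.

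We have $\bx_{n-2}\notin K_z$, because $K_z\cap H_d$ has dimension one. Also $K_z+\spn(\bx_{n-2})\ne H_{a_{n-3}}$. Indeed, $\be_d$ lies outside this hyperplane if $a_{n-3}=d$, and $\bx_{n-2}$ does otherwise. By genericity of $\bx_{n-3}$ we get $K_u\cap K_z=0$. Lemma \ref{lem:decode}, applied with $z$, now covers the other three destinations.

From now on the arc $v_1\to z$ is absent. Since $N$ is reduced, $J$ and $O$ are then nonempty.

\emph{Step 2: $J=\{d\}$ or $O=\{l\}$.}
By reversal we may assume $J=\{d\}$. The network $N/z$ is a chain whose last relay feeds all destinations. The construction of Case I gives a code for it, based on a $w$-valid plane $K_w$ and a $u$-admissible $\bx\in K_w\cap H_a$. If $K_w\subseteq H_d$, setting $K_z=K_w$ lifts this code. Otherwise write $K_w\cap H_d=\spn(\bq)$ and set $K_z=\spn(\bq,\be_d)$.

We first arrange that $u$ is clear of $K_z$ or that $\bq\in K_u$. The latter holds if $\bx\in\spn(\bq)$. If not, then $\bx\notin H_d$, and we replace $\bx$ by a generic vector of $H_a$ and $K_w$ by $\spn(\bq,\bx)$.

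To justify the replacement, note that $\Gamma_u$ and $\Gamma_w$ contain all arcs $d\to i$ with $i\ne d$. So a vector outside $H_d$ is admissible exactly when its support contains an in-neighbor of $d$. The new $\bx$ is $u$-admissible, since its support contains that of the old one. Let $L$ be the space of vectors vanishing on the in-neighbors of $d$ in $\Gamma_w$. The plane $\spn(\bq,\bx)$ is $w$-valid exactly when $\bx\notin L+\spn(\bq)$. The old $\bx$ satisfies this, so a generic one does. By Lemma \ref{lem:clear}, $u$ is now clear of $K_z$.

In either case we may take $v_1,\dots,v_{n-3}$ to be clear of $K_z$. Suppose that $\bg=\alpha\bq+\beta\be_d$ lies in the kernels of all parents of $D_i$, where $i\ne d$ and $g_i\ne0$. Then $\alpha\ne0$ and $q_i\ne0$. The kernel of each source parent of $D_i$ contains $\bq$. If $D_i$ has a relay parent that is clear of $K_z$, then $\bg\in\spn(\be_i)$; hence $\beta=0$, and the kernel of that parent contains $\bq$ too. The kernels of $w$ and $S_d$ contain $\bq$, as does that of $u$ if $u$ is not clear. This contradicts decoding at $D_i$ in $N/z$.

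The destination $D_d$ has the same parents in both networks, so we have a code for $N$. From now on $J\setminus\{d\}$ and $O\setminus\{l\}$ are nonempty.

\emph{Step 3: No relay is unavoidable for three sessions.}
Let $B_i$ be the set of relays lying on every path from $S_i$ to $D_i$. Each such path uses an interval of $v_1,\dots,v_n$. Thus $B_i$ is an interval, running from the latest starting point to the earliest end point. If it is nonempty, it is itself the relay set of such a path.

Suppose that no relay lies in three of the $B_i$. If all four are nonempty, routing along them gives a $(1,2)$-code. Otherwise one is empty. Two of the other three are disjoint, since pairwise intersecting intervals have a common point. The sessions then split into two pairs such that every $\Gamma_v$ has a loop in each pair. Adding the two $(1,1)$-codes from Lemma \ref{lem:cycle} gives a $(1,2)$-code.

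We may therefore assume that some relay $v^*$ lies in at least three of the $B_i$.

\emph{Step 4: $v^*$ is $v_1$ or $z$.}
By reversal let $v^*=z$. Then $d$ is the only session with a path avoiding $z$. All sources reach $v_2$, so every $b_m$ equals $d$, and $n=3$. Similarly $O\setminus\{l\}=\{d\}$. Thus $D_d$ has the two relay parents $v_1$ and $v_2$, and the tight child of $v_2$ must be $z$. It follows that $J=\{k\}$ with $k\notin\{l,d\}$. Let $i$ be the fourth session.

Let $\bff$ be the indicator vector of a cycle of $\Gamma_z-d$. There is no loop at $l$, so we can choose $\lambda$ with $f_i+\lambda f_k\ne0$. Let $v_1$ send $(W_d,W_i+\lambda W_k)$ and let $v_2$ send $(W_l,W_i+\lambda W_k)$. Then $D_d$ decodes. The relay $z$ learns $W_l,W_i,W_k$ and may use the $z$-valid plane $K_z=\spn(\be_d,\bff)$. Since $K_{v_1}\cap K_z=0$, Lemma \ref{lem:decode} covers the other destinations.

\emph{Step 5: $v^*$ is neither $v_1$ nor $z$.}
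Each session in $J\setminus\{d\}$ has a path through $z$ alone, and each session in $O\setminus\{l\}$ has a path through $v_1$ alone. Only one session can avoid $v^*$. Hence
\[
J\setminus\{d\}=O\setminus\{l\}=\{k\}
\]
for some $k$, and every $\Gamma_v$ has a loop at $k$. Put $X=\Omega\setminus\{k\}$.

Each of $v_2,\dots,v_{n-1}$ is reached by all sources and reaches all destinations, and no session in $X$ can avoid $v^*$. So a path that avoids $v^*$ and joins a source and a destination indexed by $X$ is of one of three kinds: a single arc, a path $S_d\to z\to D_j$, or a path $S_j\to v_1\to D_l$.

Suppose that $\Gamma_{v^*}$ has a $2$-cycle on a pair in $X$. This cycle persists in $\Gamma_v$ unless $v=z$ and the pair contains $d$, or $v=v_1$ and the pair contains $l$. In those cases $\Gamma_v$ has a loop in the pair. Lemma \ref{lem:cycle} then applies to this pair and to its complement, which contains $k$, and we obtain a $(1,2)$-code.

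Otherwise, by (A1), $\Gamma_{v^*}$ restricted to $X$ is exactly a directed triangle. Then $d\notin J$, or $d$ would have two out-neighbors in $X$. Similarly $l\notin O$. So $J=O=\{k\}$, and the triangle comes from arcs of $N$ joining sources to destinations.

Choose pairwise independent $\bt_j\in\bF^2$ for $j\in X$, and put $\sigma=\sum_{j\in X}\bt_jW_j$. For a nonzero $\bt_k$ to be specified, use the outputs
\begin{align*}
Y_{v_1}&=\sigma-\bt_lW_l+\bt_kW_k,\\
Y_{v_m}&=\sigma+\bt_kW_k\qquad(2\le m\le n-1),\\
Y_z&=\sigma.
\end{align*}
Each $D_j$ with $j\in X\setminus\{d\}$ decodes from $\sigma$ and its source parent in $X$. The destination $D_k$ learns $\sigma$ and $\bt_kW_k-\bt_lW_l$. It therefore decodes if $\bt_k$ and $\bt_l$ are independent, or if it has a source parent. Let $s\in X\setminus\{d\}$ be the session whose source does not feed $D_d$. The choice $\bt_k=\bt_s$ aligns the interference at $D_d$, which then decodes.

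We thus have a code if $s\ne l$, or if $D_k$ has a source parent. We also have one if $a=k$: let $w$ send $\sigma$ instead, and take $\bt_k$ independent of $\bt_l$. By reversal, we have a code if $S_k$ feeds a destination, or if $b_2=k$.

Suppose that none of these applies. Session $a\ne k$ has a path inside $\{w,z\}$, so $v^*=w$. Session $b_2\ne k$ has a path inside $\{v_1,v_2\}$, so $v^*=v_2$. Hence $n=3$. Since $s=l$, we have $l\ne d$, and the triangle is $l\to i\to d\to l$, where $i$ is the third session of $X$. There are no other arcs from sources to destinations. Numbering $l,i,d,k$ as $1,2,3,4$ gives $N=\cV$. This proves Theorem \ref{thm:reduced}.

\medskip
\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:upper} gives all the upper bounds. In particular, $C<1/2$ if any of (A1)--(A3) fails. Routing gives rate $1/4$, and in case (b) Lemma \ref{lem:cycle} with $X=\Omega$ gives rate $1/3$.

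Now assume (A1). Bypass relays by Lemma \ref{lem:reduce}, applied to the network or its reverse, until a reduced network $N^*$ is reached. It satisfies (A1). Any tandem or V\'amos triple of $N^*$ is one of $N$, and any $(r,c)$-code for $N^*$ with $c\ge2r$ yields one for $N$. By Theorem \ref{thm:reduced} and Lemmas \ref{lem:tandem} and \ref{lem:vamos}, one of the following holds:
\begin{itemize}
\item $N$ has a $(1,2)$-code;
\item $N$ has a tandem and a $(2,5)$-code;
\item $N$ has a V\'amos triple and a $(3,7)$-code.
\end{itemize}
Thus $\Clin\ge2/5$ under (A1), $\Clin\ge3/7$ under (A1) and (A2), and there is a $(1,2)$-code under (A1)--(A3). These codes pass to $\bF_p$ as explained in Section \ref{sec:model}.
\end{IEEEproof}

\section{Discussion}\label{sec:disc}
Every case of Theorem \ref{thm:main} occurs. A single relay shared by four or by three sessions gives (a) or (b), and $\cV$ gives (d). For (c), take
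\[
\begin{array}{lll}
u\leftarrow S_2,S_3,S_4, & D_1\leftarrow v,S_2, & D_3\leftarrow u,S_2,\\
v\leftarrow u,S_1, & D_2\leftarrow v,S_1,S_3, & D_4\leftarrow v.
\end{array}
\]
Here $(u,v)$ is a tandem, and each of $\Gamma_u,\Gamma_v$ contains a loop and a disjoint $2$-cycle. To obtain networks of links, replace every relay and every arc by a link. The links that come from arcs are bypassed again by (R1).

Shannon-type inequalities alone cannot prove the converse. In $\cV$, give each message weight $1$ and each relay output weight $2$. Define the rank of a set as its weight capped at $4$, or capped at $3$ if the set lies within one of
\begin{gather*}
\{Y_1,W_2,W_3,W_4\},\quad\{Y_1,Y_2,W_1\},\quad\{Y_2,Y_3,W_4\},\\
\{Y_2,W_2,W_3\},\quad\{Y_3,W_1,W_2,W_3\}.
\end{gather*}
Any two of these five sets meet in weight at most $2$. After splitting each $Y_m$ into two elements, they therefore define a paving matroid, whose restriction to $Y_1,Y_2,Y_3,W_2,W_3$ is the V\'amos matroid. Half of this rank function satisfies all Shannon-type inequalities and all constraints of $\cV$ at rate $1/2$.

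For three sessions only the first obstruction arises, by Lemma \ref{lem:cycle}. In particular, whenever the scheme of \cite{DVJM} approaches rate $1/2$, coding at interior nodes attains it exactly. Two questions remain open here: the exact value of $C$ in case (d), and the criterion for five or more sessions. Our rule (R2) depends on the total rate being at most the capacity of two links, which no longer holds for five sessions of rate $1/2$.

\section{Conclusions}\label{sec:conc}
For four connected unicast sessions in an acyclic network with unit-capacity links, the achievability of rate $1/2$ is decided by configurations of at most three links, and linear codes achieve this rate whenever any codes do. Below $1/2$, the symmetric linear capacity takes exactly four values. The proof bypasses relays until the network has one of three simple forms, and then aligns interference on what remains.

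\end{document}
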